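# Throughput of Fixed-Parameter CSMA Scheduling without Dummy Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard proof that CSMA (Carrier Sense Multiple Access) can support every strictly feasible arrival vector lets links with empty queues transmit dummy bits. We ask whether suitable fixed parameters still exist when these links keep silent. We give two answers, for Poisson arrivals and exponential packet lengths. First, we construct a conflict graph and an open set of strictly feasible arrival vectors for which collision-free CSMA, with one packet per transmission, is unstable under every choice of backoff rates. The same holds if the mean transmission lengths can also be chosen from any fixed compact interval in $(0,\infty)$. Second, if packets can be split into arbitrarily many transmissions, then every strictly feasible arrival vector on every conflict graph can be stabilized without dummy bits. The second result also holds for a slotted protocol with collisions, when packets have geometric lengths with a sufficiently large mean.

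## I. Introduction

Wireless links that interfere with each other must take turns. CSMA lets them do so without coordination: a link waits for a random backoff time and transmits if no conflicting link is active. When all links are saturated, the set of active links has a product-form distribution [1]. A basic consequence is that every strictly feasible vector of service rates can be obtained by choosing the CSMA parameters [2], [3]. Jiang and Walrand [4] extended this result to a protocol with collisions by controlling the transmission lengths.

The links of a stable network, however, are not saturated. Reference [4] handles this with *dummy bits*, which a link sends whenever it runs out of data. They are introduced there to make the analysis possible, and the protocol without them is only simulated. Practical protocols do not send them. This leaves a basic question: given strictly feasible arrival rates, do there exist fixed CSMA parameters that stabilize the network when empty links keep silent?

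The question cannot be settled by monotonicity, since a silent link helps its neighbors but may hurt their neighbors. Van de Ven et al. [5] found the stability condition for complete conflict graphs. They also showed that, on other graphs, arrival rates below the saturation throughputs need not be stable. Bonald and Feuillet [6] showed that standard CSMA with equal parameters is suboptimal, and Shneer and Stolyar [7] gave sufficient conditions on lines and circles. These results do not decide whether parameters *tuned to the arrival rates* always suffice.

Approximate and mean-field analyses [8], [9] suggest that they do, by treating an unsaturated link as a saturated link of lower intensity. Queue-based protocols [10], [11] are throughput-optimal, but their parameters vary without bound as the queues grow.

In this paper we prove two results.

1. For collision-free CSMA with mean transmission lengths in a fixed interval, the answer is no (Section III). We exhibit strictly feasible arrival rates for which *all* parameter choices fail, although with dummy bits some succeed.
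2. If transmissions can be made arbitrarily short relative to packets, the answer is yes on every conflict graph, with or without collisions (Section IV).

The main difficulty in the first result is to cover all parameters, including those that give some links almost strict priority. We show that stability would force the ratios of the access intensities to specific values, and then that these values are unstable. Our network loses capacity by staying in small schedules, as in the examples of Ghaderi, Borst and Whiting [12] for aggressive queue-based rules. The difference is that no tuning removes the loss. To analyze it we saturate subsets of links, following the induced-chain method of [13].

For the second result we use the averaged model of [6]. We confirm there, near the critical parameters, the sufficient condition predicted in [8], [9].

## II. CSMA Scheduling without Dummy Bits

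### A. Model

There are $K$ links with conflict graph $G$. Let $H$ be the complement of $G$. The *schedule* $\sigma$, the set of active links, is always a clique of $H$. We identify sets with their indicator vectors.

Packets arrive at link $k$ as a Poisson process of rate $\lambda_k>0$. Their lengths are exponential with mean 1, and each link has capacity 1. Let $Q_k$ be the number of packets at link $k$, including one that is partly sent.

If link $k$ is nonempty and inactive, and no conflicting link is active, then its backoff is running and it *starts* at rate $\nu_k>0$. An active link *releases* the medium when its queue empties. It also releases with probability $\beta_k\in[0,1]$ after any other packet, and at rate $\kappa_k\ge0$ in the middle of a packet. Its nominal mean transmission length is therefore
$$T_k=1/(\beta_k+\kappa_k).$$
The usual model, with one packet per transmission, has $\beta_k=1$ and $\kappa_k=0$. The network is *stable* if the Markov chain $(Q,\sigma)$ is positive recurrent.

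A link is *saturated* if it never runs out of packets. For such a link, the change of $Q_k$ means arrivals minus completed packets. We write $\mathcal N(A)$ for the network in which all links outside the set $A$ are saturated.

### B. Service rates under saturation

Define the access intensity $e^{r_k}=\nu_kT_k$. In $\mathcal N(\emptyset)$ the schedule is reversible, with stationary distribution
$$p(\sigma;\mathbf r)\propto\exp\Big(\sum_k r_k\sigma_k\Big).\tag{1}$$
Let $s(\mathbf r)$ be the mean of $\sigma$ under (1).

Let $\bar{\mathcal C}$ be the convex hull of the schedules. Its interior $\mathcal C$ is the set of *strictly feasible* arrival vectors. For every $\lambda\in\mathcal C$ there is a unique $\mathbf r^*(\lambda)$ with $s(\mathbf r^*(\lambda))=\lambda$ [2], [3]. With dummy bits, $\lambda$ is therefore stabilized by $\mathbf r^*(\lambda')$ for a slightly larger $\lambda'$.

## III. Loss of Throughput-Optimality

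**Theorem 1.** *There are a conflict graph $G$ and a positive vector $\bar\lambda$ on the boundary of $\bar{\mathcal C}$ with the following property. For any $0<T_{min}\le T_{max}<\infty$ there is $\delta>0$ such that, if $\|\lambda-\bar\lambda\|<\delta$, the network is unstable for every choice of $(\nu_k,\beta_k,\kappa_k)$ with all $T_k\in[T_{min},T_{max}]$.*

In particular, the strictly feasible vectors $(1-\epsilon)\bar\lambda$ cannot be stabilized for small $\epsilon>0$. The backoff rates are not restricted.

Intuitively, a link that runs empty can push the network into one of two long-lived *traps*. Each trap serves one favored link faster than its arrival rate and all other links slower than theirs. Both traps hurt the two favored links in total, so one of these links must be given a substantial surplus of service. That link then runs empty often and triggers its own trap. The trap costs it almost nothing but overloads every other link.

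### A. The conflict graph

Let $m=80$, and let $K$ be a sufficiently large prime. The links are the elements of $\mathbb Z_K$. We construct $H$ in four steps. Adjacency and distance refer to the graph being constructed.

**Step 1: Full schedules.** Make each $F_i=\{i+1,\dots,i+m\}$ a clique, called a *full schedule*. Its members other than $i+1$ and $i+m$ are its *inner* links. Put $\bar p_0=\bar p_1=1/4$, and $\bar p_i=\bar p:=1/(2K-4)$ for all other $i$. Define
$$\bar\lambda=\sum_i\bar p_iF_i .$$
Links outside $F_0\cup F_1$ have $\bar\lambda_k=\rho:=m\bar p$, and the other links have larger rates.

Since $K$ is prime, the equations
$$w_{i+m+1}/w_{i+1}=\bar p_{i+1}/\bar p_i\tag{2}$$
determine positive weights $w_k$ up to scale, and these weights take only two values. So there is a set $\mathcal W$ of at least $K/2-m-1$ links outside $F_0\cup F_1$ that share a weight. Choose two nonadjacent links $f_1,f_2\in\mathcal W$.

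**Step 2: Traps.** Let $n=\lfloor K/8\rfloor$. Since $n\rho\to5$ as $K\to\infty$, we have
$$\frac4n<\rho<\frac7{n+7},\qquad \frac7n<2\rho.\tag{3}$$
For $j=1,2$, add a *ring* of new vertices $g_i$, $i\in\mathbb Z_n$, with *ring triangles* $\{g_i,g_{i+1},g_{i+2}\}$. For $i=10,20,\dots,70$, also add the *side triangle* $\{g_i,f_j,g_{i+2}\}$. These $n+7$ triangles form *trap $j$*.

**Step 3: Ladders.** Fix a link $k$ and put $L_m=F_{k-2}\setminus\{k\}$. For $j=m,m-1,\dots,4$, write $L_j$ as a disjoint union $B\cup\{x,y,z\}$. Add three new vertices $u_1,u_2,u_3$ and the four cliques
$$B\cup\{y,z,u_1\},\quad B\cup\{z,u_1,u_2\},\quad B\cup\{z,u_2,k\},\quad B\cup\{u_2,k,u_3\},\tag{4}$$
called *rungs*. Put $L_{j-1}=B\cup\{u_2,u_3\}$. The last vertex $u_3$ is the *foot* of the ladder of $k$. Do this for every link $k$.

The neighborhoods of $u_1,u_2,u_3$ show that the rungs are exactly the new maximal cliques. Also, $k$ is the only vertex that extends $L_j$ to a larger clique.

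A ladder is used as follows. Suppose the schedule is $L_j$ and $k$ is empty. Let $u_1$ replace $x$, and then let $u_2$ replace $y$. After a packet arrives at $k$, let $k$ replace $u_1$ and let $u_3$ replace $z$. When $k$ finishes its packet, the schedule is $L_{j-1}$. We call this *descending*.

If all links have packets, the schedule can *climb*. The replacements are reversed, except that the release of $u_1$ from the first rung is followed by starts of both $x$ and $k$.

**Step 4: Folding.** We now identify all new vertices with links. Identifying two vertices at distance at least 4 preserves the cliques of size at least 2 and their inclusions, because the two neighborhoods are disjoint and have no edge between them. We make such identifications one at a time.

First identify each foot with a ring vertex, using ring 2 for the ladder of $f_2$ and ring 1 for all others. Put at most 20 feet on each ring vertex.

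Next identify each remaining new vertex with a link, beginning with the new neighbors of $f_1$ and $f_2$. Observe three rules.

- Never use a link that is currently equal or adjacent to $f_1$ or $f_2$.
- Send the $2n$ ring vertices to distinct links of $\mathcal W$.
- Put at most $6m$ of the other vertices on any link.

There are $K$ feet and fewer than $3mK$ ladder vertices, so at every stage the rules leave a number of choices linear in $K$. All degrees are bounded independently of $K$, so the distance requirement excludes only boundedly many choices. Hence the procedure succeeds for large $K$.

The resulting graph $H$ has two properties that we use repeatedly.

**(H1)** Its maximal cliques are the full schedules, the rungs and the trap triangles. All have at least 3 links, and only the full schedules have $m$. An edge of a trap triangle extends only to triangles of the same trap.

**(H2)** The two traps have no link in common, and no link of trap $j$ is adjacent to $f_{3-j}$.

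By (H1), $\bar\lambda$ is on the boundary of $\bar{\mathcal C}$.

### B. Why no parameters work

Suppose Theorem 1 fails for this graph. Then there is a sequence of stable networks with $\lambda\to\bar\lambda$ and all $T_k\in[T_{min},T_{max}]$. Limits below are taken along this sequence, or a subsequence. The letters $c,C$ denote positive constants that depend only on $G$, $T_{min}$ and $T_{max}$.

**Proposition 1.** *We have $N:=\min_k\nu_k\to\infty$, and $\nu_jT_j/(\nu_kT_k)\to w_j/w_k$ for all $j,k$.*

The proof is in Appendix A. In particular, $N\le\nu_k\le CN$.

A *step* begins at a full schedule, runs until the first release, and ends when the schedule is next full.

**Lemma 1.** *Start $\mathcal N(A)$ in any state. Let $D$ be the time until the current step ends, and let $Y$ be the change of $Q$ in that time.*

*(i) $P(D>t)\le Ce^{-ct/N}$.*

*(ii) $E[Y_{f_1}+Y_{f_2}]\ge cE[D]-C$.*

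*(iii) Suppose the initial schedule has at least 3 links and is not a trap triangle. If $A=\emptyset$, then $E[D]\le C$. If $A=\{f\}$ with $f\in\{f_1,f_2\}$, then*
$$E[Y_f]\le C\sqrt N,\qquad E[Y_k]\ge cE[D]-C\quad(k\ne f).$$

*(iv) Suppose some queue is initially empty. With probability at least $c$, the current step or one of the next $C$ steps continues for time $N$ after a moment in that step at which some queue is empty.*

The proof is in Appendix B.

Let $\vartheta$ be the stationary mean change of $Q$ per step in $\mathcal N(\emptyset)$. It is a positive multiple of $\lambda-s(\mathbf r)$.

The *contact* of a step is the first moment in it, if any, at which some queue is empty. It is *deep* if the schedule just before it has at most 3 links. For a step whose contact is not deep, let $\hat D$ be the time from the contact to the end of the step, and let $\hat Y$ be the change of $Q$ in that time. For all other steps set $\hat D=0$ and $\hat Y=0$.

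**Lemma 2.** *Suppose $A\ne\emptyset$ and $\mathcal N(A)$ is stable. For a stationary step, let $q>0$ be the probability of a contact and let $\xi$ be the change of $Q$. Then*
$$E[\xi]=\vartheta+E[\hat Y]+o(Nq),\qquad cNq\le E[\hat D]\le CNq.\tag{5}$$

The proof is in Appendix C. The error in (5) is small relative to $Nq$ however small $q$ is. This matters because the parameters can be tuned to make empty queues arbitrarily rare.

*Proof of Theorem 1.* Apply Lemma 2 to the original network, in which $E[\xi]=0$. Since $\|E\hat Y\|\le CE\hat D$, we get $\|\vartheta\|\le CNq$. Lemma 1(ii), applied at the contact, gives $\vartheta_{f_1}+\vartheta_{f_2}\le-cNq$. So some $f\in\{f_1,f_2\}$ satisfies
$$\vartheta_f\le-c\|\vartheta\|<0.\tag{6}$$

The network $\mathcal N(\{f\})$ is a single queue in a finite Markov environment, with negative mean drift. It is therefore stable. Apply Lemma 2 to it, and call its contact probability $q'$.

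In this network $E[\xi_f]=0$. Also $0\le E[\hat Y_f]\le C\sqrt Nq'$, by Lemma 1(iii) and because $Q_f=0$ at a contact. Hence $\vartheta_f=o(Nq')$, and (6) gives $\|\vartheta\|=o(Nq')$. For every $k\neq f$, Lemma 1(iii) and (5) now yield
$$E[\xi_k]\ge cNq'-o(Nq')>0 .$$

By the ergodic theorem, the net input of every link $k\ne f$ in $\mathcal N(\{f\})$ tends to $+\infty$ almost surely. Start the original network with large enough backlogs at these links. With positive probability none of them ever empties, and the two networks agree forever. This contradicts stability. ∎

## IV. Recovering the Capacity Region by Transmission-Length Control

Descending a ladder requires a link to empty and refill about as quickly as the schedule changes. This suggests making transmissions much shorter than packets.

We also consider the slotted protocol of [4], without dummy bits. A nonempty link that senses the medium idle attempts with probability $p$ in each slot. A collision lasts $\gamma$ slots. A success lasts $\tau'$ slots of overhead plus a bounded random payload of mean $T_k^p$, which is cut short if the queue empties. Packets have geometric lengths with mean $M$ slots, and one arrives at link $k$ with probability $\lambda_k/M$ in each slot.

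**Theorem 2.** *Let $G$ be any conflict graph and let $\lambda\in\mathcal C$. For every sufficiently small $\epsilon>0$, the vector $\mathbf r=\mathbf r^*(\lambda)+\epsilon\mathbf 1$ has the following properties.*

*(i) The network of Section II, with $T_k=T$ and $\nu_k=e^{r_k}/T$, is stable for all sufficiently small $T$.*

*(ii) Fix $\gamma$ and $\tau'$. For every sufficiently small $p$, the slotted network with $T_k^p=e^{r_k}/p$ is stable for all sufficiently large $M$.*

By Theorem 1, the threshold for $T$ cannot in general be uniform over $\lambda\in\mathcal C$.

Let $Z$ be the set of empty links, and let $\phi(Z)=E[\sigma\mid\sigma_k=0,\ k\in Z]$ under (1). In the *averaged chain*, $Q_k$ increases by one at rate $\lambda_k$ and decreases by one at rate $\phi_k(Z)$. Its drift is $d(Z)=\lambda-\phi(Z)$. We let it run on the compact space $\Omega=(\mathbb Z_+\cup\{\infty\})^K$, where infinite queues are saturated. This is a Feller process, and the set of finite queues never changes.

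Let $\Sigma$ be the covariance matrix of $\sigma$ under (1). It is positive definite and equals the Jacobian of $s(\mathbf r)$. Direct computation gives
$$d(\emptyset)=-\epsilon\Sigma\mathbf 1+O(\epsilon^2),\qquad d(\{k\})=d(\emptyset)+\frac{\Sigma\mathbf e_k}{1-s_k}.\tag{7}$$
The drift has no such form when several queues are empty. The next lemma shows that those states are negligible. It is a discrete counterpart of the boundary property of reflected Brownian motion in [14].

**Lemma 3.** *As $\epsilon\to0$, $\pi(|Z|\ge2)=o(1)\,\pi(Z\ne\emptyset)$, uniformly over the stationary distributions $\pi$ of the averaged chain on $\Omega$.*

The proof is in Appendix D.

*Proof of Theorem 2.* Consider a stationary $\pi$ under which the set of finite queues is $A$. Put $y_k=\pi(Z=\{k\})/(1-s_k)$, so that $y_k=0$ for $k\notin A$. By (7) and Lemma 3,
$$E_\pi[d(Z)]=\Sigma(y-\epsilon\mathbf 1)+o(\epsilon+\|y\|).$$
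The coordinates in $A$ on the left vanish. Since the submatrix $\Sigma_{AA}$ is invertible, $\|y\|=O(\epsilon)$. Thus, for small $\epsilon$,
$$E_\pi[(\Sigma^{-1}d(Z))_k]\le-\epsilon/2\qquad(k\notin A).\tag{8}$$

Fix such an $\epsilon$. By mixing over $A$, (8) holds for every stationary distribution on the compact invariant set $\{Q_k=\infty\}$. Limits of expected occupation measures are stationary. So for some large $t_0$, the expected time average of $(\Sigma^{-1}d(Z))_k$ over $[0,t_0]$ is at most $-\epsilon/3$ from every state of that set. By continuity, there is a level $l$ such that, for all $k$,
$$E\big[(\Sigma^{-1}(Q(t_0)-Q(0)))_k\big]\le-\epsilon t_0/4\quad\text{whenever }Q_k(0)\ge l.\tag{9}$$

Consider case (i). Between changes of $Q$, the schedule is a finite irreducible chain whose speed is of order $1/T$. Hence the mean change of $Q$ over $[0,t_0]$ converges, as $T\to0$, to that of the averaged chain. The convergence is uniform in the initial state. Indeed, the number of queue changes is dominated by a Poisson variable, and the first $j$ changes depend on each $Q_k(0)$ only through $\min(Q_k(0),j+1)$.

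So (9) holds for the network, with $\epsilon/5$ in place of $\epsilon/4$. For $V(Q)=Q^T\Sigma^{-1}Q$ we obtain
$$E[V(Q(t_0))]-V(Q(0))\le-\frac{2\epsilon t_0}{5}\sum_kQ_k(0)+O(1).$$
Foster's criterion proves (i).

For (ii), we apply Theorem 1 of [4] to the nonempty links. It states that the stationary probability of an active set $x$ is proportional to
$$\gamma^{h(x)}\Big(\frac p{1-p}\Big)^{|x|}\prod_{k\in S(x)}(\tau'+T_k^p).$$
Here $S(x)$ is the set of isolated vertices of the subgraph of $G$ induced by $x$, and $h(x)$ is the number of its other components. As $p\to0$, the resulting payload rates converge to $\phi(Z)$ for every $Z$. So (9) holds, with a smaller constant, for the averaged chain with these rates. Fix such a $p$, measure time in units of $M$ slots, and let $M\to\infty$. The same averaging argument and the same function $V$ prove (ii). ∎

## V. Conclusion

Dummy bits change what fixed-parameter CSMA can achieve. Without them, and with mean transmission lengths in a fixed interval, some strictly feasible arrival rates cannot be supported by any backoff rates. Unlimited fragmentation restores the whole capacity region.

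Our counterexample is a large graph, and we have not estimated how much capacity it loses or whether a geometric example exists. The results also leave open the case of unbounded transmission lengths with a fixed packet size, and the convergence of the adaptive algorithm of [4] without dummy bits.

## Appendix

### A. Proof of Proposition 1

**1) The limiting chain.** In a stable network $E[\sigma]=\lambda$. Since $\sum_k\bar\lambda_k=m$, the schedule is full with probability tending to 1. Any limit $(p'_i)$ of the probabilities of the $F_i$ satisfies $\sum_ip'_iF_i=\bar\lambda$. Thus $p'_i-\bar p_i$ has period $m$ on $\mathbb Z_K$ and sums to zero, so $p'=\bar p$.

If $k$ is inner in $F_i$, the schedule $F_i\setminus\{k\}$ is entered from $F_i$ at rate at least $1/T_{max}$ and is left at rate at most $\nu_k+C$. Its probability tends to zero, so $\nu_k\to\infty$.

By (H1), only $i+1$ and $i+m+1$ extend $F_i\cap F_{i+1}$. Pass to a subsequence on which the $T_k$ converge, the limits
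$$a_i=\lim\frac{\nu_{i+m+1}}{\nu_{i+1}+\nu_{i+m+1}}$$
exist, and the stationary distributions converge to some $\pi$, with queues taking values in $\mathbb Z_+\cup\{\infty\}$.

Call a release from a full schedule a *stall* if it leaves no backoff running. After a stall the schedule remains non-full for a mean time of at least $c$. So the rate of stalls tends to zero, as does the length of a backoff.

Therefore $\pi$ is stationary for a chain on the full schedules in which stalls never occur and each release is followed at once by a start. When $i+1$ and $i+m+1$ compete and both are nonempty, the latter wins with probability $a_i$.

The set $S$ of finite queues is invariant for this chain. Say that a value of $S$ *visits* $F_i$ if the pair $(S,F_i)$ has positive $\pi$-probability. Two facts hold.

(a) Given $S$, each $k\in S$ is active with probability $\bar\lambda_k$. This is flow balance.

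(b) If $S$ visits $F_i$, no inner link of $F_i$ is in $S$. Otherwise that link could send all its packets and cause a stall.

**2) Extreme values come in pairs.** Suppose $a_i=1$ and $S$ visits $F_i$. We claim that $i+m+1\in S$.

If not, the chain moves from $F_i$ to $F_{i+1}$ at a positive rate and never moves back. By stationarity there is then a positive current around the whole cycle of full schedules, so $S=\emptyset$ by (b). The ratios $\nu_{j+m+1}/\nu_{j+1}$ have product 1, so some $a_j=0$. With $S=\emptyset$, no current can pass from $F_j$ to $F_{j+1}$. This proves the claim.

Such an $S$ visits $F_{i+1}$. By (b) it does not visit $F_{i+2}$, so $a_{i+1}=0$. By symmetry, $a_{i+1}=0$ implies $a_i=1$. Call $F_b$ a *peak* if $(a_{b-1},a_b)=(1,0)$.

**3) There are no peaks.** Suppose there is one. The schedules $F_0$ and $F_1$ are not both peaks. A reflection of $\mathbb Z_K$ exchanges them and preserves the family of full schedules, so assume that $F_1$ is not a peak.

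Let $F_b$, $2\le b\le K$, be the first peak after $F_1$, and put $k=b+m$. Then $a_1,\dots,a_{b-2}\in(0,1)$. So any $S$ that visits one of $F_1,\dots,F_{b-1}$ also visits $F_{b-1}$, and hence contains $k$.

Let $P=\pi(k\in S)$, so that $P\ge\bar p_1=1/4$. Link $k$ belongs exactly to $F_b,\dots,F_{b+m-1}$. When $k\in S$, fact (b) allows it to be active only in the first and last of these.

If $b+m-1<K$, all these schedules have probability $\bar p$. Then (a) gives $Pm\bar p\le2\bar p$, which is false since $m=80$.

Otherwise, every full schedule without $k$ is among $F_1,\dots,F_{b-1}$. So $k$ is inactive only when $k\in S$, and (a) gives $P(1-\bar\lambda_k)=1-\bar\lambda_k$. Then $P=1$, and $F_{b+1}$ has probability zero, which is also false.

**4) The ratios.** We now have all $a_i\in(0,1)$. Every $S$ of positive probability therefore visits every $F_i$, and $S=\emptyset$ by (b). The schedule performs a random walk on the cycle, with rate $a_i/T_{i+1}$ from $F_i$ to $F_{i+1}$ and rate $(1-a_i)/T_{i+m+1}$ back. The ratios of these rates have product 1, so the walk is reversible. Detailed balance for $\bar p$ gives
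$$\lim\frac{\nu_{i+m+1}T_{i+m+1}}{\nu_{i+1}T_{i+1}}=\frac{\bar p_{i+1}}{\bar p_i}.$$
Comparing with (2) completes the proof. ∎

### B. Proof of Lemma 1

**1) Behavior in a trap.** A *stay* in trap $j$ is a maximal time interval during which the schedule is a triangle of that trap, or an edge of one, and all links of ring $j$ are nonempty. By (H1), a stay ends only when a ring link empties or when a link releases while the schedule is an edge.

Each visit to an edge ends in a release with probability between $c/N$ and $C/N$. So the length of a stay has tail at most $Ce^{-ct/N}$. Also, with probability at least $c$ no such release occurs for time $N$.

Write $f=f_j$. During a stay, the network agrees with an auxiliary process in which the ring links are saturated and releases at edges are suppressed. Consider the limit of this process as $N\to\infty$.

Watched only on the ring triangles, it is a random walk that does not depend on $Q_f$. Its stationary distribution is uniform, by Proposition 1 and the choice of $\mathcal W$. Each side triangle communicates with just one ring triangle, and the two are equally likely when $f$ is saturated. A finite queue at $f$ can only lower the rate of entering the side triangle and raise the rate of leaving it.

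In time $t$, each triangle therefore receives expected time at most $t/n+C$. It receives at least $t/(n+7)-C$ if $f$ is saturated. A ring link lies in at most 4 triangles, $f$ lies in 7, and other links are not served.

By (3), we can fix a block length such that, for large $N$, the auxiliary process satisfies the following over each block.

(a) The mean change of $Q_k$ is at least 1 for every $k\ne f$.

(b) The mean change of $Q_{f_1}+Q_{f_2}$ is at least 1.

(c) The mean change of $Q_f$ is at most $-1$ if $Q_f$ starts above a constant level.

The changes over a block are dominated by Poisson variables. By (a) and an exponential supermartingale, if the ring queues start at $n_0$ or more, then one of them empties during the stay with probability at most $Ce^{-cn_0}$.

Fix $n_0$ large. With probability at least $c$, such a stay then lasts at least $N$ and no ring queue empties. Call this a *long stay*.

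**2) Prescribed sequences.** When a backoff is running, any given eligible link starts next with probability at least $c$. When none is running, any given arrival, packet completion or release occurs next with probability at least $c$. So any bounded sequence of such events has probability at least $c$.

We begin with a *reset*. Whenever a backoff is running, let a link start. Otherwise, deliver a packet to a link that has fewer than $n_0$. After boundedly many events, every link has at least $n_0$ packets and the schedule is a maximal clique.

If this clique is a rung, we climb to a full schedule. If it is a triangle of trap $j$, we prescribe a long stay. This leaves one active link, and all links except possibly $f_j$ are nonempty. We then complete the active link to a full schedule, chosen to avoid $f_j$ unless $f_j$ is the active link. Finally, if the step has not yet had a release, we prescribe a release and a restart.

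Call this procedure a *trial*, and begin a new one at the first deviation. Each trial ends the step with probability at least $c$. It consists of boundedly many events and at most one further stay. The number of trials is thus dominated by a geometric variable, which proves (i). Moreover:

(∗) The expected number of stays, the expected number of events outside stays, and the expected time outside stays are all at most $C$.

Optional stopping with (b) shows that the mean change of $Q_{f_1}+Q_{f_2}$ in a stay is at least $c$ times its mean length, minus $C$. Together with (∗), this proves (ii).

**3) Proof of (iv).** Let $k$ be empty, and perform a reset. If it ends in a trap, prescribe a long stay.

Otherwise, climb to a full schedule and move along the cycle to $F_{k-2}$. Let $k$ send its boundedly many packets, and descend its ladder to $L_3$. Release the member of $L_3$ that is not the foot, and complete the foot to a ring triangle. Then reset again and prescribe a long stay. This sequence spans boundedly many steps, and in its last step $k$ is empty before the long stay begins.

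**4) Proof of (iii).** Call a release *early* if it occurs outside a stay while a backoff is running. At such times starts occur at rate at least $N$, and releases at rate at most $C$. By (∗), the probability of an early release is $O(1/N)$. By (i), the time after the first early release contributes $O(1)$ to $E[D]$ and to $E\|Y\|$.

By (H1), a trap can be entered from outside only through a schedule consisting of a single link of that trap.

If $A=\emptyset$, no single-link schedule occurs before an early release, since maximal cliques have at least 3 links. Then (∗) gives $E[D]\le C$.

Now let $A=\{f_1\}$; the other case is identical. Before an early release, a single-link schedule can arise in only two ways. One is the end of a stay. The other is a release from an edge at which no backoff is running. Such an edge can be extended only by $f_1$, so both of its links are adjacent to $f_1$. By (H2) and induction, trap 2 is not entered before an early release.

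Apply (a) and optional stopping to the stays in trap 1. With (∗), this gives $E[Y_k]\ge cE[D]-C$ for $k\neq f_1$.

Finally, consider the increase of $Q_{f_1}$ during a stay in trap 1. Split the stay at the last block that starts below the level in (c). The increase is then bounded by a constant, plus twice the maximum of the martingale of centered block changes, plus the arrivals in the final block. The stay has $O(N)$ blocks on average, so Doob's inequality bounds the mean increase by $C\sqrt N$. Now (∗) gives $E[Y_{f_1}]\le C\sqrt N$. ∎

### C. Proof of Lemma 2

**1) Comparison with the saturated network.** In $\mathcal N(\emptyset)$, a step moves to each neighboring full schedule with probability at least $c$. Its mean length is bounded, by Lemma 1(iii). Hence the Poisson equation
$$E_F[\xi^0+\psi(F^0)]-\psi(F)=\vartheta\tag{10}$$
has a vector-valued solution with $\|\psi\|\le C$. Here $\xi^0$ and $F^0$ are the change of $Q$ and the final schedule of a saturated step from $F$.

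Couple a stationary step of $\mathcal N(A)$ with a saturated step from the same schedule, so that they agree until the contact. By stationarity and (10), $E[\xi]-\vartheta$ is the mean difference between their changes of $Q+\psi$. Lemma 1(i) bounds this difference by $CN$ per contact. Since $E[\xi_k]=0$ for $k\in A$,
$$|\vartheta_k|\le CNq\qquad(k\in A).\tag{11}$$

After a contact that is not deep, Lemma 1(iii) applies to the saturated step, whose remaining mean length is therefore bounded. Let $q_d$ be the probability of a deep contact. Then
$$E[\xi]=\vartheta+E[\hat Y]+O(q+Nq_d).$$
Lemma 1(i) gives $E[\hat D]\le CNq$. Lemma 1(iv) and stationarity give $E[\hat D]\ge N(cq-q_d)$. It remains to prove that $q_d=o(q)$.

**2) Deep contacts.** By (1), the saturated network leaves schedules of size at most 3 at a stationary rate $O(N^{4-m})$. Steps begin from each full schedule at rate at least $c$. So a saturated step reaches size 3 with probability $O(N^{-76})$. This proves the claim when $q\ge N^{-4}$.

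Suppose $q<N^{-4}$, and put $\eta=N^{-2}$. By Lemma 1(i), a step that starts with queues $Q$ has a contact with probability at most $C\sum_{k\in A}e^{-cQ_k/N}$. Taking the geometric mean of the two bounds gives
$$q_d\le CN^{-38}\sum_{k\in A}E[e^{-\eta Q_k}].\tag{12}$$

For $k\in A$, let $V_k=\exp(-\eta(Q_k+\psi_k(F)))$. In a saturated step, the change of $Q_k+\psi_k$ has mean $\vartheta_k$, and exceeds 1 with probability at least $c$. By (11), $|\vartheta_k|\le CN^{-3}$. So a saturated step multiplies the mean of $V_k$ by at least
$$1-\eta\vartheta_k+c\eta^2\ge1+c\eta^2/2 .$$

Given a contact, the final value of $V_k$ in the saturated step has mean at most $C$. This follows from Lemma 1(i), because $Q_k\ge0$ at the contact and $\eta=o(1/N)$. Stationarity therefore yields
$$E[V_k]\ge(1+c\eta^2/2)E[V_k]-Cq .$$
Thus $E[V_k]\le CN^4q$, and (12) gives $q_d\le CN^{-34}q$. ∎

### D. Proof of Lemma 3

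Write $\partial=\{Z\ne\emptyset\}$ and $\partial_2=\{|Z|\ge2\}$. Call the averaged chain with $\epsilon=0$ *critical*. Off $\partial$, its finite coordinates move as independent symmetric random walks.

**Claim.** If $\mu$ is an invariant measure of the critical chain, finite on points, and $\mu(\partial)<\infty$, then $\mu(\partial_2)=0$.

The claim implies the lemma. Take stationary distributions along a sequence $\epsilon\to0$, and normalize them to give $\partial$ mass 1. The balance equations bound their masses on each compact open set $U_l=\{\min_kQ_k\le l\}$. So a subsequence converges weakly on every $U_l$ to an invariant measure of the critical chain. Since $\partial_2$ is compact and open, its normalized mass tends to zero.

To prove the claim, restrict $\mu$ to the states whose set of finite queues is $A$. We show by induction on $|A|$ that this restriction vanishes if $|A|\ge2$.

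Suppose it does not. By irreducibility it is positive on all of $\mathbb Z_+^A$. Since $\Sigma_{AA}$ is positive definite, the theorem of the alternative gives a vector $v>0$ with $\Sigma_{AA}v>0$. Put $x=v\cdot Q_A$, and let $b(Z)=v\cdot d_A(Z)$ be its drift. By (7), $b=0$ off $\partial$, and $b>0$ when exactly one queue is empty. In this appendix, constants may depend on $G$, $\lambda$ and $\mu$.

**1) Growth of $\mu$.** Start from a state with $R\le x\le2R$, where $R$ is large. One coordinate is at least $c_1R$, and another is at most $CR$. Couple the chain with the free symmetric walk. Their jumps differ only while the chain is in $\partial$, and then at a bounded rate.

By Donsker's theorem, with probability at least $c$ the first free coordinate stays above $c_1R/2$ for time $R^2$, while the second ends below $-R$. On this event, at least $cR$ jumps differ while the chain still has $x\ge cR$. So the expected time in $\partial\cap\{x\ge cR\}$ up to time $R^2$ is at least $cR$. Invariance gives
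$$\mu(R\le x\le2R)\le CR\,\mu(\partial\cap\{x\ge cR\}).\tag{13}$$
Since $\mu(\partial)<\infty$, summing over dyadic $R$ yields
$$\mu(x\le R)=o(R).\tag{14}$$

From within distance $R/10$ of $R\mathbf 1$, the chain is within distance $R/5$ of $2R\mathbf 1$ at time $R^2$ with probability at least $c$. So these balls have mass at least $R^{-C}$ for large dyadic $R$. By (13), there is $a>0$ such that $\int_\partial(1+x)^a\,d\mu=\infty$.

**2) Outward drift.** Let $\chi_j(x)=(1+\min(x,j))^a$. Normalize the measure $\chi_j\mu$ to give $\partial$ mass 1.

The ratio of $\chi_j$ at neighboring states is $1+O(1/(1+x))$, uniformly in $j$. The normalized measures are therefore bounded on each $U_l$. Their mass on any finite subset of $\mathbb Z_+^A$ tends to zero as $j\to\infty$, so their total error in the balance equations on $U_l$ also tends to zero.

Every limit point is thus an invariant measure carried by states whose set of finite queues is a proper subset of $A$. By induction it gives $\partial_2$ no mass; for $|A|=2$ this is automatic. We can therefore fix $j$ such that
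$$J:=\int\chi_j(x)\,b(Z)\,d\mu>0 .$$

**3) Contradiction.** Let $g_R$ vanish on $[R,\infty)$ and satisfy $g_R'(x)=\chi_j(x)(1-x/R)^+$. Then $g_R''\ge-C/R$ almost everywhere. Let $\mathcal L$ be the generator of the critical chain. Since $g_R(x)$ has finite support in $\mathbb Z_+^A$, invariance and Taylor's formula give
$$0=\int\mathcal Lg_R\,d\mu\ge\int g_R'(x)\,b(Z)\,d\mu-\frac CR\,\mu(x\le2R).$$
As $R\to\infty$, the first term on the right tends to $J>0$, and the second tends to zero by (14). This contradiction proves the claim. ∎

## References

[1] R. R. Boorstyn, A. Kershenbaum, B. Maglaris, and V. Sahin, "Throughput analysis in multihop CSMA packet radio networks," *IEEE Trans. Communications*, 1987.

[2] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, 2010.

[3] P. M. van de Ven, A. J. E. M. Janssen, J. S. H. van Leeuwaarden, and S. C. Borst, "Achieving target throughputs in random-access networks," *Performance Evaluation*, 2011.

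[4] L. Jiang and J. Walrand, "Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions," *IEEE/ACM Trans. Networking*, 2011; arXiv:1011.3594.

[5] P. M. van de Ven, S. C. Borst, J. S. H. van Leeuwaarden, and A. Proutière, "Insensitivity and stability of random-access networks," *Performance Evaluation*, 2010.

[6] T. Bonald and M. Feuillet, "On the stability of flow-aware CSMA," *Performance Evaluation*, 2010; arXiv:1003.5068.

[7] S. Shneer and A. Stolyar, "Stability conditions for a discrete-time decentralised medium access algorithm," *Annals of Applied Probability*, 2018; arXiv:1707.01548.

[8] R. Laufer and L. Kleinrock, "The capacity of wireless CSMA/CA networks," *IEEE/ACM Trans. Networking*, 2016.

[9] F. Cecchi, S. C. Borst, J. S. H. van Leeuwaarden, and P. A. Whiting, "CSMA networks in a many-sources regime: A mean-field approach," *Proc. IEEE INFOCOM*, 2016.

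[10] S. Rajagopalan, D. Shah, and J. Shin, "Network adiabatic theorem: An efficient randomized protocol for contention resolution," *Proc. ACM SIGMETRICS*, 2009.

[11] D. Shah, J. Shin, and P. Tetali, "Efficient distributed medium access," arXiv:1104.2380, 2011.

[12] J. Ghaderi, S. Borst, and P. Whiting, "Queue-based random-access algorithms: Fluid limits and stability issues," *Stochastic Systems*, vol. 4, pp. 81–156, 2014.

[13] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[14] M. I. Reiman and R. J. Williams, "A boundary property of semimartingale reflecting Brownian motions," *Probability Theory and Related Fields*, 1988.
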